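# ON THE DIMENSIONS IN WHICH M-STATIONARITY FOR NONSMOOTH SWITCHING CONSTRAINTS CAN BE VOID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jennane, Kalmoun and Lafhim stated M-stationarity conditions in terms of Clarke subdifferentials for multiobjective programs with switching constraints. We show that a point can satisfy these conditions for every objective, even when all selections of subgradients of the vanishing constraint functions are linearly independent. With $n$ variables, no inequality constraints, and $r$ equality and switching constraints of which $b$ are biactive, this is possible if and only if $r+b\le n\le 2^{r-1}$. Convex piecewise linear functions suffice. In the same range, if $n>r$, there are such systems with a point at which local efficient solutions accumulate for every $C^1$ objective whose derivative there is nonzero. We also treat two weaker constraint qualifications.

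**Keywords.** Clarke subdifferential; Cube tilings; Linear independence constraint qualification; M-stationarity; Switching constraints.

**2020 Mathematics Subject Classification.** 90C46, 90C29, 49J52.

## 1. INTRODUCTION

Consider the multiobjective program with locally Lipschitz data on $\mathbb R^n$
$$
\begin{cases}
\min & f(x)=(f_1(x),\dots,f_m(x)),\\
\text{s.t.} & g_t(x)\le 0,\quad t\in T,\\
& h_k(x)=0,\quad k=1,\dots,q,\\
& G_i(x)H_i(x)=0,\quad i=1,\dots,l.
\end{cases}\tag{1.1}
$$
Let $\Pi$ be its feasible set and $r=q+l$. At $\bar x\in\Pi$, let $b$ be the number of biactive indices, that is, those with $G_i(\bar x)=H_i(\bar x)=0$.

For smooth scalar problems, Mehlitz [2] introduced W-, M- and S-stationarity, and proved that local minimizers are S-stationary under a tailored linear independence condition. Liang and Ye [3] refined these optimality conditions, and Shikhman [4] developed the corresponding Morse theory. Jennane, Kalmoun and Lafhim [1] formulated M-stationarity for (1.1) with Clarke subdifferentials, under an Abadie condition on one branch of $\Pi$. They proposed other subdifferentials as a way to go further.

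A necessary condition is useful only if it can fail. We call M-stationarity *void* at $\bar x$ if it holds for every objective. For smooth, linearly independent equality and switching constraints, this happens only if $n=r$. Clarke stationarity is known to be uninformative when subdifferentials contain a ball around the origin, as they do generically [5], but linear independence excludes such constraints.

The closest earlier example is due to Izmailov [6] and to Bartl and Fabian [7], who were studying open mapping theorems. It is a compact convex family of $2\times3$ matrices of rank two such that no plane is mapped onto $\mathbb R^2$ by all of them. Equivalently, their row spaces cover $\mathbb R^3$. Every compact convex family is a generalized Jacobian [8]. In [1], however, the subgradients of different constraints are chosen independently of one another. Theorem 3.1 below shows that no $2\times 3$ family of that kind has this property.

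We determine exactly when M-stationarity can be void under linear independence of all subgradient selections. In the absence of inequality constraints, the answer is
$$
r+b\le n\le 2^{r-1}.\tag{1.2}
$$
Thus about $\log_2 n$ regular constraints can make every objective stationary. The examples limit two possible improvements of [1]. The first is convex, so passing to tangential subdifferentials changes nothing. In the second, available when $n>r$, local efficient solutions accumulate at $\bar x$ for every $C^1$ objective with $Df(\bar x)\neq0$. No necessary condition that is preserved under limits can then reject $\bar x$.

The constructions use L-matrices, which are sign patterns that force full rank [9, 10]. The pattern with $2^{r-1}$ columns listing all sign vectors up to a global sign is classical. Our use of Baire category follows the spirit of [5].

Section 2 collects the tools. Section 3 proves that (1.2) is the exact range, and Section 4 constructs the accumulating solutions. Section 5 treats two weaker constraint qualifications, and Section 6 concludes.

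## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms and $B(x,\rho)$ for a closed ball. The Clarke subdifferential is $\partial_C$, and $\partial\Phi$ is the generalized Jacobian of a locally Lipschitz map $\Phi$. Besides the sum and maximum rules, we use the following facts from [11, Proposition 2.6.2, Theorems 2.6.6 and 6.1.1].

- **(C1)** $\partial\Phi$ is upper semicontinuous, with nonempty compact convex values.
- **(C2)** If $\psi$ is $C^1$ near $\Phi(x)$, then $\partial_C(\psi\circ\Phi)(x)=\{A^\top\nabla\psi(\Phi(x)):A\in\partial\Phi(x)\}$. In particular, the $k$th rows of the matrices in $\partial\Phi(x)$ form $\partial_C\Phi_k(x)$.
- **(C3)** If $x$ locally minimizes a locally Lipschitz function $\varphi$ on $\{\Phi=0\}$, then $0\in\mu\,\partial_C\varphi(x)+\partial_C\langle\lambda,\Phi\rangle(x)$ for some $(\mu,\lambda)\ne0$ with $\mu\ge0$.

From now on **there are no inequality constraints**; formally, $g_t\equiv-1$. Remark 2.1 explains this choice.

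Collect the functions $h_k,G_i,H_i$ that vanish at $\bar x$ in a map $F=(F_1,\dots,F_p)$, where $p=r+b$. Its indices form $r\geq 1$ *blocks*, namely $b$ biactive pairs and $r-b$ singletons. We call this a system of *type* $(r,b)$. Every such system can be written as in (1.1).

A *branch* $\beta$ consists of one index from each block. Branches correspond to the partitions $(B_1,B_2)$ of [1]. Near $\bar x$, the feasible set coincides with
$$
\Pi_F=\bigcup_\beta\{x:F_\beta(x)=0\}.
$$
Let $\mathcal S$ be the set of vectors in $\mathbb R^p$ supported in a branch. For a set $\mathcal A$ of $p\times n$ matrices, define the symmetric cone
$$
\mathcal M(\mathcal A)=\{A^\top\lambda:A\in\mathcal A,\ \lambda\in\mathcal S\}.
$$
Put $C_k=\partial_CF_k(\bar x)$, and let $\mathcal C$ be the set of matrices whose $k$th row lies in $C_k$ for every $k$. By (C2), $\partial F(\bar x)\subset\mathcal C$.

With objective weights summing to one, the M-stationarity condition of [1] reads
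$$
0\in\operatorname{co}\bigcup_{j=1}^m\partial_Cf_j(\bar x)+\mathcal M(\mathcal C).\tag{2.1}
$$
It is void if and only if $\mathcal M(\mathcal C)=\mathbb R^n$, as one sees by taking all $f_j$ equal to one linear function.

**Definition 2.1.** At $\bar x$, the system satisfies

- **(LI)**, linear independence, if every $A\in\mathcal C$ has rank $p$;
- **(BLI)**, branchwise linear independence, if $A^\top\lambda\neq0$ for all $A\in\mathcal C$ and $\lambda\in\mathcal S\setminus\{0\}$;
- **(FR)**, full rank, if every $A\in\partial F(\bar x)$ has rank $p$.

Condition (LI) implies the other two. For smooth data, (LI) and (FR) are the MPSC-LICQ of [2], and (BLI) is its MPSC-NNAMCQ.

The next two lemmas are standard in nature.

**Lemma 2.1.** *Let $\beta$ be any set of indices and $\sigma>0$. Suppose that $\|A^\top\lambda\|\ge\sigma\|\lambda\|$ whenever $y\in B(x,R)$, $A\in\partial F(y)$ and $\lambda$ is supported in $\beta$. If $2\|F_\beta(x)\|/\sigma<R$, then $F_\beta$ has a zero within distance $2\|F_\beta(x)\|/\sigma$ of $x$.*

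*Proof.* Let $y$ minimize $\|F_\beta(\cdot)\|+\frac\sigma2\|\cdot-x\|$ on $B(x,R)$. Comparison with $x$ gives $\|y-x\|\le2\|F_\beta(x)\|/\sigma<R$. If $F_\beta(y)\ne0$, Fermat's rule and (C2) give $A\in\partial F(y)$ and a unit vector $\lambda$ supported in $\beta$ with $\|A^\top\lambda\|\le\sigma/2$. This is a contradiction. □

**Lemma 2.2.** *Assume (BLI) or (FR) at $\bar x$.*

(i) *The Abadie and closedness hypotheses of [1, Theorem 3.1] hold on every branch.*

(ii) *If $\bar x$ is a limit of local weak efficient solutions, then (2.1) holds, even with $\partial F(\bar x)$ in place of $\mathcal C$.*

*Proof.* By (C1) and compactness, there is $\sigma>0$ such that $\|A^\top\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda\in\mathcal S$, all $y$ near $\bar x$ and all $A\in\partial F(y)$.

(i) The set required to be closed is the linear hull of $\bigcup_{k\in\beta}C_k$, which is a subspace. The Abadie condition asks that each $d$ orthogonal to it be tangent to $\{F_\beta=0\}$. For $k\in\beta$, the Clarke derivatives of $\pm F_k$ in the direction $d$ vanish. Hence $F_\beta(\bar x+td)=o(t)$, and Lemma 2.1 gives tangency.

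(ii) After passing to a subsequence, the solutions $x_\nu\to\bar x$ lie on one branch. There $x_\nu$ locally minimizes $\max_j(f_j-f_j(x_\nu))$. By (C2) and (C3),
$$
\mu_\nu\xi_\nu+A_\nu^\top\lambda_\nu=0,\qquad \mu_\nu+\|\lambda_\nu\|=1,
$$
with $\mu_\nu\ge0$, $\xi_\nu\in\operatorname{co}\bigcup_j\partial_Cf_j(x_\nu)$, $A_\nu\in\partial F(x_\nu)$ and $\lambda_\nu\in\mathcal S$. Pass to the limit along a subsequence using (C1). The bound involving $\sigma$ forces the limit of $\mu_\nu$ to be positive. □

**Remark 2.1.** Suppose that an inequality $g_t$ is active and that no nonzero abnormal M-multiplier exists. For $\xi\in\partial_Cg_t(\bar x)$, M-stationarity of the objective $\langle\xi,\cdot\rangle$ would produce such a multiplier, because $\partial_Cg_t(\bar x)$ is convex. So M-stationarity is not void in that case.

**Remark 2.2.** We use Lemma 2.2(ii) in place of [1, Theorem 3.1], which needs an extra hypothesis such as (BLI). Its proof replaces the linear hull of $C_k$ by the possibly smaller set $\mathbb RC_k$. For example, take $f=x_1-x_2$ on $\mathbb R^2$ and the single constraint $GH=0$ with $G=H=\max\{x_1,x_2,0\}+\|x\|^2$. The feasible set and the linearized cone both equal $\{0\}$, but $(1,-1)\notin\mathbb R\operatorname{co}\{0,e_1,e_2\}$.

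## 3. VOID M-STATIONARY CONDITIONS UNDER LINEAR INDEPENDENCE

We begin with the upper bound on the dimension.

**Theorem 3.1.** *Under (LI), some subspace of dimension at least $n-2^{r-1}$ meets $\mathcal M(\mathcal C)$ only at the origin.*

*Proof.* Let $s\in\{\pm1\}^r$ assign a sign to each block, and let $s(k)$ be the sign of the block containing $k$. Since each $C_k$ is convex, (LI) implies that the compact set $\operatorname{co}\bigcup_k s(k)C_k$ misses the origin. Hence there is $d_s$ with
$$
s(k)\langle\xi,d_s\rangle>0\qquad\text{for all $k$ and all }\xi\in C_k.
$$
We may take $d_{-s}=-d_s$, so $\bigcap_s d_s^\perp$ has codimension at most $2^{r-1}$.

A nonzero $\lambda\in\mathcal S$ has at most one nonzero entry in each block. Thus some $s$ satisfies $s(k)\lambda_k\ge0$ for all $k$. Then $\langle A^\top\lambda,d_s\rangle>0$ for every $A\in\mathcal C$. □

For the converse we need sign patterns adapted to the blocks.

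**Definition 3.1.** A $p\times n$ matrix $P$ with entries in $\{0,\pm1\}$ and columns $P^1,\dots,P^n$ is *admissible* if:

- (P1) no row or column is zero, and every column lies in $\mathcal S$;
- (P2) for $i\ne j$, both $1$ and $-1$ occur among the products $P_{ki}P_{kj}$;
- (P3) $\sum_{j=1}^n2^{1-|\operatorname{supp}P^j|}=1$.

Each of the $2n$ vectors $v=\pm P^j$ defines a *tile*
$$
\{s\in\{\pm1\}^p:s_k=v_k\text{ for all }k\in\operatorname{supp}v\}.
$$
The tiles are pairwise disjoint by (P1) and (P2). By (P3), they partition the discrete cube.

**Lemma 3.1.** *Let $0\le b\le r$. If (1.2) holds, there is an admissible matrix of type $(r,b)$ with $n$ columns.*

*Proof.* Suppose that $P^j$ vanishes on the block containing $k$. *Splitting* it at $k$ means replacing it by the two columns $P^j\pm e_k$. This preserves (P2), (P3) and membership in $\mathcal S$. We obtain three operations on admissible matrices.

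(a) If $n<2^{r-1}$, then by (P3) some column misses a block. Split it. This changes $(r,b,n)$ to $(r,b,n+1)$.

(b) Append a zero row as a new singleton, and split one column at it. This gives $(r+1,b,n+1)$.

(c) If $n\ge2$, append two zero rows as a new pair. Split one column at the first, and a different column at the second. This gives $(r+1,b+1,n+2)$.

By (a), it suffices to treat $n=r+b$. Starting from the matrix $(1)$, operations (b) and (c) settle the cases $b=0$ and $r-b\ge2$.

In the remaining cases, $r+b\le2^{r-1}$ means that either $r=b\ge4$ or $r=b+1\ge4$. By (c), only the types $(4,4)$ and $(4,3)$ are needed. Put
$$
W=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix},\qquad
P=\begin{pmatrix}W&W\\ I_4&-I_4\end{pmatrix},
$$
with blocks $\{k,k+4\}$. The zero diagonal of $W$ shows that the columns of $P$ lie in $\mathcal S$. Distinct columns of $W$ are orthogonal and have two common nonzero positions. Columns $j$ and $j+4$ of $P$ agree in three nonzero positions and are opposite in one. This proves (P2). All eight supports have size four, which gives (P3).

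For type $(4,3)$, delete the last row and the last column of $P$. Conditions (P1) and (P2) persist, and the sum in (P3) is $6/8+1/4=1$. □

**Theorem 3.2.** *Let $r\ge1$ and $0\le b\le r$. The following are equivalent.*

(i) *Some system of type $(r,b)$ in $\mathbb R^n$ satisfies (LI) at a point where M-stationarity is void.*

(ii) *Such a system exists with convex, piecewise linear, positively homogeneous functions $F_k$.*

(iii) $r+b\le n\le2^{r-1}$.

*Proof.* Clearly (ii) implies (i). Under (i), the rank condition gives $n\ge r+b$, and Theorem 3.1 gives $n\le2^{r-1}$.

Assume (iii). Take $P$ from Lemma 3.1, put $\theta=1-1/r$ and $\bar x=0$, and define
$$
F_k(x)=\sum_{j=1}^n\big(P_{kj}x_j+\theta|P_{kj}||x_j|\big).\tag{3.1}
$$
Then $\mathcal C=\{A:|A_{kj}-P_{kj}|\le\theta|P_{kj}|\text{ for all }k,j\}$. Every matrix in $\mathcal C$ has the sign pattern of $P$.

*Step 1: (LI) holds.* Let $\lambda\ne0$ have support $R$, and let
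$$
\Gamma=\{s\in\{\pm1\}^p:s_k=\operatorname{sign}\lambda_k\text{ for }k\in R\}.
$$
We claim that some tile meets $\Gamma$ and prescribes a coordinate in $R$. Otherwise, the tiles meeting $\Gamma$ are invariant under changes of the coordinates in $R$. They then cover the cube, so they are all the tiles. The rows of $P$ indexed by $R$ would be zero, contrary to (P1).

Let such a tile come from $\pm P^j$. For $A\in\mathcal C$, the nonzero terms of $\sum_k\lambda_kA_{kj}$ all have the same sign, and there is at least one. Hence $A^\top\lambda\ne0$.

*Step 2: $\mathcal M(\mathcal C)=\mathbb R^n$.* By symmetry and scaling, it suffices to represent each $c$ with $c_j=\|c\|_\infty=1$ for some $j$. Take $\lambda=P^j\in\mathcal S$. Let $u_i$ and $v_i$ count the indices $k$ with $P_{ki}P_{kj}=1$ and $P_{ki}P_{kj}=-1$, respectively.

The set $\{A^\top\lambda:A\in\mathcal C\}$ is a product of intervals. Since $u_i+v_i\le r$, the $i$th interval has centre $u_i-v_i$ and radius
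$$
\theta(u_i+v_i)\ge u_i+v_i-1.
$$
For $i=j$ we have $u_j\ge1$ and $v_j=0$, so the interval contains $1$. For $i\ne j$, (P2) gives $|u_i-v_i|\le u_i+v_i-2$, so the interval contains $[-1,1]$. Thus $c\in\mathcal M(\mathcal C)$. □

The smallest case with a biactive pair has two equations and one switching constraint.

**Example 3.1.** On $\mathbb R^4$, let
$$
\begin{aligned}
h_1&=x_1+x_2+x_3+x_4+\tfrac23\|x\|_1,& G&=x_1-x_2+\tfrac23(|x_1|+|x_2|),\\
h_2&=x_1+x_2-x_3-x_4+\tfrac23\|x\|_1,& H&=x_3-x_4+\tfrac23(|x_3|+|x_4|).
\end{aligned}
$$
This is (3.1) for an admissible matrix of type $(3,1)$. The feasible set consists of the four rays through
$$
(1,-5,0,0),\quad(-5,1,0,0),\quad(-10,-2,3,-3),\quad(-10,-2,-3,3).
$$
The objective $x_1$ increases along one ray and decreases along three. Nevertheless, the origin satisfies (LI) and is M-stationary for this objective and every other.

**Remark 3.1.** Since the functions (3.1) are convex, the example is unchanged if $\partial_C$ is replaced in (2.1) by any subdifferential that agrees with the usual one on convex functions. This includes the tangential subdifferential suggested in [1].

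**Remark 3.2.** The example can be made stable. Choose $1-1/r<\theta<1$. Each box in Step 2 then contains the corresponding facet of $[-1,1]^n$ in its interior. Every compact convex set sufficiently close to the box still contains that facet. Hence (LI) and voidness survive all perturbations of $F$ that vanish at $0$ and have a sufficiently small Lipschitz constant.

## 4. ACCUMULATION OF LOCAL EFFICIENT SOLUTIONS

We now show that voidness can be forced by the feasible set itself.

**Definition 4.1.** A feasible point $\bar x$ is *universal* if the following holds for every continuous objective $f$ having a component that is $C^1$ near $\bar x$ with nonzero gradient at $\bar x$: each neighbourhood of $\bar x$ contains a local efficient solution different from $\bar x$.

Let $n>r$. Let $\mathcal A$ be a compact convex set of $p\times n$ matrices of rank $p$ whose interior $\mathcal O$ satisfies
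$$
\mathcal M(\mathcal O)=\mathbb R^n.\tag{4.1}
$$
Fix $A_0\in\mathcal O$ and put $L=\max_{A\in\mathcal A}\|A\|$. Let $X$ be the space of Lipschitz maps $F:\mathbb R^n\to\mathbb R^p$ such that $\partial F(x)\subset\mathcal A$ for all $x$ and $F(x)-A_0x$ is bounded. Equip it with the uniform metric.

The space $X$ is complete. Indeed, the mollifications of a uniform limit $F$ have derivatives in $\mathcal A$, and these converge to $DF(x)$ wherever $F$ is differentiable. The subset $X_0$ of $C^\infty$ maps with all derivatives $DF(x)$ in $\mathcal O$ is dense: mollify, and take a convex combination with $x\mapsto A_0x$.

For each unit vector $c$, use (4.1) to fix $A_c\in\mathcal O$, a branch $\beta_c$, and $\lambda_c$ supported in $\beta_c$, with $A_c^\top\lambda_c=c$. Choose $\varepsilon_c>0$ so that every matrix within distance $4\varepsilon_c/\|\lambda_c\|$ of $A_c$ lies in $\mathcal O$. Call a ball $B(z,\rho)$ with $\rho>0$ a *$c$-trap* for $F$ if $z\in\Pi_F$ and
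$$
\langle c,x-z\rangle>\varepsilon_c\rho\qquad\text{for all }x\in\Pi_F\text{ with }\|x-z\|=\rho.\tag{4.2}
$$
Finally, choose a finite set $N$ of unit vectors such that the open balls with centres $c\in N$ and radii $\varepsilon_c$ cover the unit sphere.

**Lemma 4.1.** *Let $F\in X$ and $\bar x\in\Pi_F$. If every punctured neighbourhood of $\bar x$ contains a $c$-trap for each $c\in N$, then $\bar x$ is universal.*

*Proof.* After reordering and scaling the objectives, assume that $f_1$ is $C^1$ near $\bar x$ and $\|\nabla f_1(\bar x)\|=1$. For some $c\in N$, we have $\|\nabla f_1-c\|<\varepsilon_c$ near $\bar x$. Take a $c$-trap $B(z,\rho)$ in this region, missing $\bar x$ and as close to it as we wish.

By (4.2), $f_1(x)>f_1(z)$ at every feasible point on the boundary of the trap. So all minimizers of $f_1$ on the compact set $\Pi_F\cap B(z,\rho)$ lie in the open ball. Among them, choose one minimizing $\sum_jf_j$. It is efficient on $\Pi_F\cap B(z,\rho)$, and hence locally efficient. □

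**Lemma 4.2.** *Let $F\in X_0$, $c\in N$ and $\delta>0$. Suppose that $F_k(z)=0$ exactly for $k\in\beta_c$. There is $\widetilde F\in X_0$ that equals $F$ outside $B(z,\delta)$, is within $2L\delta$ of $F$, and has a $c$-trap inside $B(z,\delta)$.*

*Proof.* Omit the subscript $c$. Decrease $\delta$ so that $L\delta<|F_k(z)|$ for all $k\notin\beta$.

We first make $F$ affine near $z$. Take a smooth function $\chi_0$ with $0\le\chi_0'\le1$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[3,\infty)$. For $\eta>0$, put
$$
\omega(x)=\chi_0\big(\eta\log(\delta/\|x-z\|)\big),\qquad\omega(z)=1.
$$
This smooth function is supported in $B(z,\delta)$, equals $1$ on some ball $B(z,2\rho)$, and satisfies $\|x-z\|\,\|\nabla\omega(x)\|\le\eta$. Define
$$
\widehat F(x)=F(x)+\omega(x)\big(F(z)+A(x-z)-F(x)\big).
$$
Its derivative differs from $(1-\omega)DF+\omega A$ by at most $2L\eta$. On $B(z,\delta)$, these convex combinations lie in a compact subset of $\mathcal O$ that does not depend on $\eta$. Thus $\widehat F\in X_0$ for small $\eta$.

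Next, take a smooth function $\chi$ supported in $(0,2)$ with $\chi(1)=1$ and $|\chi'|\le2$. Set
$$
\widetilde F(x)=\widehat F(x)-2\varepsilon\rho\,\chi\!\left(\frac{\|x-z\|}{\rho}\right)\frac{\lambda}{\|\lambda\|^2}.
$$
On $B(z,2\rho)$, its derivative is within $4\varepsilon/\|\lambda\|$ of $A$, so $\widetilde F\in X_0$. Both $F$ and $\widetilde F$ are $L$-Lipschitz and agree at $z$. This gives the bound $2L\delta$. It also shows that $\widetilde F_k$ has no zero in $B(z,\delta)$ for $k\notin\beta$.

A feasible point $x$ with $\|x-z\|=\rho$ therefore satisfies $\widetilde F_\beta(x)=0$. Hence
$$
0=\langle\lambda,\widetilde F(x)\rangle=\langle c,x-z\rangle-2\varepsilon\rho,
$$
which proves (4.2). □

**Theorem 4.1.** *Let $n>r$, and let $\mathcal A$ and $X$ be as above.*

(i) *There is $F\in X$ with $F(0)=0$, differentiable everywhere and $C^\infty$ off the origin, for which the origin is universal.*

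(ii) *For every $F$ in a dense $G_\delta$ subset of $X$, the set $F^{-1}(0)$ is nonempty and all its points are universal.*

*Proof.* (i) Let $(c_\nu)_{\nu\ge1}$ run through $N$ periodically. Since $A_0$ has rank $p$ and $n>r$, we can choose $z_\nu$ of norm $4^{-\nu}$ such that $(A_0z_\nu)_k=0$ exactly for $k\in\beta_{c_\nu}$. The balls $B(z_\nu,8^{-\nu})$ are disjoint and miss the origin.

Apply Lemma 4.2 to $x\mapsto A_0x$ in each of these balls. The successive modifications converge uniformly to a map $F\in X$ that is smooth off the origin. On the $\nu$th ball, $\|F(x)-A_0x\|\le2L\,8^{-\nu}=o(\|x\|)$, so $DF(0)=A_0$. Lemma 4.1 applies.

(ii) Every $F\in X$ has a zero, by Lemma 2.1. For an integer $\kappa\geq1$, let $U_\kappa$ consist of the maps $F\in X$ with the following property: for every zero $x\in B(0,\kappa)$ of $F$ and every $c\in N$, the set
$$
V(x)=\{y:0<\|y-x\|<1/\kappa\}
$$
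contains a $c$-trap. By Baire's theorem and Lemma 4.1, it suffices to prove that $U_\kappa$ is open and dense.

*Openness.* Suppose that maps $F^\nu\in X\setminus U_\kappa$ converge to $F\in U_\kappa$. Along a subsequence, the property fails for a fixed $c$ at zeros $x_\nu$ of $F^\nu$ that converge to a zero $x\in B(0,\kappa)$ of $F$. Let $B(z,\rho)\subset V(x)$ be a $c$-trap for $F$.

Lemma 2.1 gives $z_\nu\in\Pi_{F^\nu}$ with $z_\nu\to z$. For large $\nu$, the ball $B(z_\nu,\rho)$ lies in $V(x_\nu)$, so it is not a $c$-trap for $F^\nu$. Its boundary thus contains $y_\nu\in\Pi_{F^\nu}$ with $\langle c,y_\nu-z_\nu\rangle\le\varepsilon_c\rho$. A cluster point of $(y_\nu)$ contradicts (4.2).

*Density.* Let $F\in X_0$. Cover the compact set $F^{-1}(0)\cap B(0,\kappa)$ by finitely many open balls of radius $1/(2\kappa)$ centred in it. Since $F$ is a submersion and $n>r$, each covering ball contains, for each $c\in N$, infinitely many points at which exactly the components in $\beta_c$ vanish.

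Choose two such points for each covering ball and each $c$, all distinct. Apply Lemma 4.2 in disjoint balls of radius $\delta$ around them, each contained in its covering ball. The resulting map $\widetilde F$ is within $2L\delta$ of $F$.

For small $\delta$, every zero $x\in B(0,\kappa)$ of $\widetilde F$ still lies in a covering ball. Of the two $c$-traps in that ball, at least one misses $x$ and so lies in $V(x)$. Hence $\widetilde F\in U_\kappa$. □

**Corollary 4.1.** *Let $n>r$. A system of type $(r,b)$ in $\mathbb R^n$ satisfying (LI) at a universal point exists if and only if (1.2) holds. In that case it can be chosen everywhere differentiable.*

*Proof.* At a universal point, Lemma 2.2(ii) applied to linear objectives shows that M-stationarity is void. Theorem 3.2 gives (1.2).

Conversely, take the product of intervals $\mathcal C$ from the proof of Theorem 3.2, and enlarge every interval slightly on both sides. By compactness, all matrices in the resulting set $\mathcal A$ still have rank $p$. Its interior contains $\mathcal C$, so (4.1) holds. Since $\mathcal A$ is a product, (C2) shows that every $F\in X$ satisfies (LI) at its zeros. Apply Theorem 4.1(i). □

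**Remark 4.1.** For $b=0$, the set $F^{-1}(0)$ is the whole feasible set. Theorem 4.1(ii) therefore gives three Lipschitz equations in $\mathbb R^4$ satisfying (LI), with a nonempty solution set without isolated points, on which *every linear function has a dense set of local minimizers*. By Corollary 4.1, this is impossible for three equations in $\mathbb R^5$.

**Remark 4.2.** Under (LI), the proof of Lemma 2.2(ii) shows that a local weak efficient solution has multipliers on every branch. If $b\ge1$, this stronger condition is never void: for $k\notin\beta$ and $c\in C_k$, the objective $\langle c,\cdot\rangle$ has no multiplier on $\beta$.

So the conclusion of [1, Theorem 3.1] can be strengthened under (LI), but only at a price. At a universal point, any necessary condition that rejects $\bar x$ for an objective as in Definition 4.1 accepts a sequence converging to $\bar x$. It is therefore not preserved under limits.

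## 5. WEAKER CONSTRAINT QUALIFICATIONS

### 5.1. Branchwise linear independence

Under (BLI), each biactive pair doubles the threshold.

**Theorem 5.1.** *A system of type $(r,b)$ in $\mathbb R^n$ satisfying (BLI) at a point where M-stationarity is void exists if and only if $r\le n\le2^{r+b-1}$. In that case it can be chosen convex and piecewise linear.*

*Proof.* Condition (BLI) gives $n\ge r$. Apply the separation argument of Theorem 3.1 to each of the $2^b$ branches. Up to sign, this produces $2^{b}2^{r-1}$ vectors, and no nonzero element of $\mathcal M(\mathcal C)$ is orthogonal to all of them. This proves necessity.

If $r\le n\le2^{r-1}$, take the system of type $(r,0)$ from Theorem 3.2, and duplicate $b$ of its functions to form the pairs.

Now let $2^{r-1}\le n\le2^{r+b-1}$. A *face* is a set of branches obtained by prescribing the chosen member of some of the pairs. By repeated halving, the branches can be partitioned into any number of faces between $1$ and $2^b$. Choose such a partition for each $s\in\{\pm1\}^r$ with $s_1=1$, using $n$ faces in total.

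Index the columns of a matrix $P$ by the resulting pairs $(s,E)$. The entry in row $k$ is $s(k)$ if $k$ belongs to some branch in $E$, and $0$ otherwise. At $\bar x=0$, consider
$$
F_k(x)=(Px)_k+\Big(1-\frac1{2r}\Big)\|x\|_1.
$$
Let $\lambda\ne0$ be supported in a branch $\beta$. After replacing $\lambda$ by $-\lambda$ if necessary, choose $s$ with $s_1=1$ and $s(k)\lambda_k\ge0$ for all $k$. For the column $(s,E)$ with $\beta\in E$, the corresponding coordinate of $A^\top\lambda$ is positive for all $A\in\mathcal C$. Thus (BLI) holds.

Next, fix a column $j=(s,E)$ and a branch $\beta\in E$. Let $\lambda_k=s(k)$ on $\beta$ and $\lambda_k=0$ elsewhere. Then $(P^\top\lambda)_j=r$. Any other coordinate $(s',E')$ has absolute value at most $r-1$. Indeed, either $s'\ne\pm s$, or $\beta\notin E'$ and that column vanishes at some index of $\beta$. Consequently,
$$
\{A^\top\lambda:A\in\mathcal C\}=P^\top\lambda+(r-\tfrac12)[-1,1]^n
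$$
contains every $c$ with $c_j=\|c\|_\infty=\frac12$. Hence $\mathcal M(\mathcal C)=\mathbb R^n$. □

### 5.2. Full rank of the generalized Jacobian

Under (FR), there is no upper threshold once $r\geq2$. The matrix example of [6, 7] corresponds to $(r,b,n)=(2,0,3)$.

**Theorem 5.2.** *Let $n>r\ge2$. A system of type $(r,b)$ in $\mathbb R^n$ satisfying (FR) at a universal point $\bar x$ exists if and only if $n\ge r+b$. For such a system, $\mathcal M(\partial F(\bar x))=\mathbb R^n$.*

*Proof.* The rank condition gives necessity, and the last assertion follows from Lemma 2.2(ii).

Let $n\ge p$. Since $r\ge2$, the set $\mathcal S$ contains a plane. We can therefore choose pairwise nonparallel unit vectors $v_1,\dots,v_n\in\mathcal S$ that include $e_1,\dots,e_p$. Let $V$ be the matrix with these columns, and put
$$
Q=\operatorname{co}\{\pm v_1,\dots,\pm v_n\},\qquad
\gamma=\max_{i\ne j}|\langle v_i,v_j\rangle|<1,\qquad
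\theta=\frac{1+\gamma}2.
$$
Let $\mathcal B$ be the compact convex set of matrices whose $j$th column lies in $v_j+\theta Q$ for every $j$. Then
$$
\{A^\top\lambda:A\in\mathcal B\}=V^\top\lambda+\theta\|V^\top\lambda\|_\infty[-1,1]^n.
$$
For $\lambda\ne0$, this set misses the origin, so all matrices in $\mathcal B$ have rank $p$. For $\lambda=v_j$, it contains every $c$ with $c_j=\|c\|_\infty=1-\theta$, because $\theta-\gamma=1-\theta$. Thus $\mathcal M(\mathcal B)=\mathbb R^n$. Apply Theorem 4.1(i) to a sufficiently small closed convex neighbourhood $\mathcal A$ of $\mathcal B$. □

## 6. CONCLUSION

For Lipschitz equality and switching constraints with linearly independent subgradients, the M-stationarity condition of [1] can be void exactly when $r+b\le n\le2^{r-1}$. Within this range, a subdifferential that agrees with convex analysis does not remove the defect. When $n>r$, neither does any necessary condition that is preserved under limits. The upper threshold becomes $2^{r+b-1}$ under branchwise independence, and for $r\ge2$ it disappears under the full rank condition.

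Our universal points use infinitely many local modifications of the constraints. We do not know whether they can be obtained with semialgebraic data throughout the range of Corollary 4.1.
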